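# A Sampling Algorithm with the Optimal Approximation Ratio for Spherical k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

*Spherical k-means* (Dhillon and Modha, 2001) asks for $k$ unit vectors that maximize the average cosine similarity between a data point and its closest center. The seeding algorithms of (Endo and Miyamoto, 2015) and (Pratap et al., 2018) come with multiplicative bounds on a dissimilarity cost. Such bounds give no information at the moderate similarities seen in text data. In this work, we determine what fraction of the optimal similarity can be recovered in polynomial time, when $k$ is part of the input and an arbitrarily small constant additive error is allowed. The answer is

$$1-\frac{1}{2\sqrt e}=0.6967\ldots$$

We attain it with a sampling algorithm that reads the data once and makes no assumption on it. We also prove that any larger constant is NP-hard to attain, even for binary documents of bounded length. The constant exceeds the familiar $1-1/e$ because one center on the sphere can serve several unrelated clusters. Half of our centers do so, with weights drawn by stick-breaking. The same effect gives plain greedy selection a ratio of $0.693$ on nonnegative data. For the corresponding k-means objective, exceeding $1-1/e$ is NP-hard.

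**Keywords:** Spherical k-means; Document clustering; Approximation algorithms; Hardness of approximation; Stick-breaking.

## 1. Introduction

Let $\mathcal X$ be a collection of $n$ unit vectors in $\mathbb R^d$. For a set $\mathbf C$ of unit vectors, called centers, define

$$\mathrm{Sim}_{\mathbf C}(\mathcal X)=\frac1n\sum_{\mathbf x\in\mathcal X}\max_{\mathbf c\in\mathbf C}\langle\mathbf x,\mathbf c\rangle,\qquad \mathrm{Sim}_k(\mathcal X)=\max_{1\le|\mathbf C|\le k}\mathrm{Sim}_{\mathbf C}(\mathcal X).$$

The *Spherical k-means* problem is to find centers attaining $\mathrm{Sim}_k(\mathcal X)$. (Dhillon and Modha, 2001) used this objective for document clustering and optimized it by Lloyd-type iterations. These can stop at a poor local optimum, so later work has looked for centers that are provably good before the iterations begin.

### 1.1. What seeding guarantees say about cosine similarity

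(Endo and Miyamoto, 2015) adapted *k-means++* (Arthur and Vassilvitskii, 2007) to the sphere. They proved an $O(\log k)$ ratio for the cost

$$\Phi^{(\alpha)}_{\mathbf C}(\mathcal X)=n\,(\alpha-\mathrm{Sim}_{\mathbf C}(\mathcal X)),$$

where $\alpha\ge 3/2$. Following (Bachem et al., 2016), (Pratap et al., 2018) replaced the $k$ passes of that algorithm by one pass and a Markov chain. For $\alpha=3/2$, their bound is $4(\log k+2)\Phi_{\mathrm{OPT}}+\epsilon\,\mathrm{AV}(\mathcal X)$. Here $\mathrm{AV}(\mathcal X)=n(1-\mathrm{Sim}_1(\mathcal X))$ is the angular variance.

These results leave the similarity uncontrolled, for three reasons.

First, when $\alpha=3/2$, every solution has cost between $n/2$ and $5n/2$. Every choice of centers is therefore a 5-approximation.

Second, when $\alpha=1$, a ratio $A$ gives only $\mathrm{Sim}_{\mathbf C}\ge1-A(1-\mathrm{Sim}_k)$. Even $A=2$ says nothing if $\mathrm{Sim}_k\le1/2$. For comparison, the costs reported by (Pratap et al., 2018, Tables 2 and 3) for $k=10$ correspond to similarities of about $0.41$ and $0.16$. The same limitation applies to recent advances on the Euclidean cost, including faster seeding (Shah et al., 2026), the exact ratio of k-means++ (Reddy, 2026), and a $(4+\epsilon)$-approximation (Charikar et al., 2026).

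Third, choosing centers from the data can lose any constant factor. Consider the points $s\,\mathbf e_j+\sqrt{1-s^2}\,\mathbf e_{j,i}$ for $j\le k$ and $i\le n/k$, where all the vectors $\mathbf e_j,\mathbf e_{j,i}$ are orthonormal. Then $\mathrm{Sim}_k\ge s$, while any $k$ data points give at most $s^2+k/n$.

To our knowledge, the best ratio for the similarity that follows from existing methods, for general $k$, is $1-1/e$ with an additive error $\epsilon$. It comes from greedy selection (Cornuéjols et al., 1977; Kleinberg et al., 2004) among the normalized means of small subsets (Inaba et al., 1994). For maximum coverage this constant is optimal (Feige, 1998). We show that on the sphere it can be improved, and we find the best constant.

### 1.2. Our contribution

Our contributions are the following:

- We give a one-pass algorithm, SPKM-BLEND, that recovers a $1-\frac1{2\sqrt e}$ fraction of the optimal similarity, up to an additive $\epsilon$.
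- We prove that no larger fraction is achievable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The two bounds also match when the algorithm may use $\beta k$ centers, for any $\beta\ge1$.
- We show that greedy selection comes within $0.004$ of the optimal constant on nonnegative data.

For $\beta\ge1$, put

$$\rho(\beta)=1-\tfrac12\,e^{1/2-\beta},\qquad\text{so that}\qquad\rho(1)=1-\frac1{2\sqrt e}.$$

**Theorem 1** *Let $\mathcal X$ consist of $n$ unit vectors in $\mathbb R^d$, let $K\ge k\ge1$ be integers, and let $\epsilon\in(0,1)$. Algorithm 1 makes one pass over $\mathcal X$, keeps $O(K^2/\epsilon^2)$ points, and returns a set $\mathbf C$ of at most $K$ centers with*

$$\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal X)]\ \ge\ \rho(K/k)\,\mathrm{Sim}_k(\mathcal X)-\epsilon .$$

*Its expected running time is $O(nd)+d\,(2K/\epsilon)^{O(1/\epsilon^2)}+c(\epsilon)$, where $c(\epsilon)$ depends only on $\epsilon$.*

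Call a vector an *$r$-word document* if it has exactly $r$ nonzero coordinates, all equal to $1/\sqrt r$.

**Theorem 2** *For every rational $\beta\ge1$ and every $\gamma\in(0,1-\rho(\beta))$ there is an integer $r$ with the following property. Given a collection $\mathcal X$ of $r$-word documents and an integer $k$ with $\beta k$ integral, it is NP-hard to distinguish*

$$\mathrm{Sim}_k(\mathcal X)\ge\frac1{\sqrt r}\qquad\text{from}\qquad\mathrm{Sim}_{\beta k}(\mathcal X)\le\frac{\rho(\beta)+\gamma}{\sqrt r}.$$

*Hence, unless $\mathrm{NP}=\mathrm{RP}$, no algorithm that runs in polynomial time for each fixed $\epsilon$ has the guarantee of Theorem 1, for $K=\beta k$, with a constant larger than $\rho(\beta)$.*

**Theorem 3** *If all coordinates of the data are nonnegative, then the greedy algorithm of Section 5.1 returns at most $k$ centers with $\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal X)]\ge0.693\,\mathrm{Sim}_k(\mathcal X)-\epsilon$. It takes one pass and time $O(nd)+d\,(2k/\epsilon)^{O(1/\epsilon^2)}$.*

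**Remark 1** *Fix any $s>0$. On instances with $\mathrm{Sim}_k\ge s$, Theorem 1 gives a purely multiplicative ratio arbitrarily close to $\rho(1)$. Theorem 2 shows that no larger constant works for every $s$. The hardness allows unrestricted access to the data, so the restriction to one pass costs nothing in the ratio.*

**Remark 2** *For $K=k$, the additive error can be written as $\epsilon\,\mathrm{AV}(\mathcal X)/n$, the form used by (Pratap et al., 2018). Compute $\mathrm{Sim}_1$ during the pass. If $\mathrm{Sim}_1\ge0.7$, one center suffices. Otherwise $\mathrm{AV}(\mathcal X)/n>0.3$, and we run the algorithm with $0.3\epsilon$. For their cost $\Phi^{(3/2)}$, Theorem 1 gives the ratio $1+e^{-1/2}+2\epsilon<1.61+2\epsilon$ with no additive term, because $(3/2-\rho(1)s)/(3/2-s)$ is largest at $s=1$.*

**Remark 3** *Theorem 1 identifies what is possible in polynomial time, and we do not claim that it is practical. Its dependence on $k$ is much worse than that of Markov chain seeding, and our $c(\epsilon)$ is doubly exponential in a power of $1/\epsilon$. We report no experiments.*

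The main new ingredient is a rounding scheme that blends several clusters into one center. Sampling clusters from a fractional solution, and then resolving conflicts between them, is standard in welfare maximization. There it gives $1-1/e$ for maxima of additive functions (Feige, 2009). (Feige and Vondrák, 2006) exceed $1-1/e$ for submodular functions, but the norm of a cluster's sum is not submodular. Our reduction uses the partition systems of (Feige, 1998), and it encodes coverage by indicator vectors as in (Awasthi et al., 2015). When the optimal similarity tends to zero, the question becomes one of Grothendieck type (Khot and Naor, 2010; Briët et al., 2017). We do not study that regime.

### 1.3. Comparison of k-means and Spherical k-means

The two problems look alike on unit vectors, and (Pratap et al., 2018) distinguish them by the shape of their cluster boundaries. They also differ in approximability. The k-means counterpart of $\mathrm{Sim}_k$ is the explained sum of squares

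$$\mathrm{Gain}_k(\mathcal X)=1-\min_{\mathbf m_1,\dots,\mathbf m_k\in\mathbb R^d}\frac1n\sum_{\mathbf x\in\mathcal X}\min_j\|\mathbf x-\mathbf m_j\|^2 .$$

**Theorem 4** *For every $\gamma\in(0,1/e)$ there is an $r$ such that, on $r$-word documents, it is NP-hard to distinguish $\mathrm{Gain}_k\ge1/r$ from $\mathrm{Gain}_k\le(1-1/e+\gamma)/r$.*

The reason for the difference is simple. Merging $m$ equal-sized clusters whose means are orthogonal and equally long divides their k-means gain by $m$. It divides their cosine similarity only by $\sqrt m$.

**Organization of the paper:** Section 2 collects notation and standard tools. Section 3 presents the algorithm and proves Theorem 1. Section 4 proves Theorems 2 and 4. Section 5 gives applications, including Theorem 3, and Section 6 concludes.

## 2. Background

We write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Repeated vectors in a collection count as different elements. Fix a unit vector $\mathbf e$. To *normalize* a vector is to divide it by its norm, and the zero vector is normalized to $\mathbf e$. For a collection $T$, let $\mathbf s(T)=\sum_{\mathbf x\in T}\mathbf x$. The *Fisher-mean* $\mathrm{FM}(T)$ is the normalization of $\mathbf s(T)$. Running times count operations on real numbers.

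### 2.1. Spherical k-means clustering

The best center for a cluster $T$ is $\mathrm{FM}(T)$, which has total similarity $\|\mathbf s(T)\|$ to it. Therefore

$$n\,\mathrm{Sim}_k(\mathcal X)=\max\sum_{j=1}^k\|\mathbf s(\pi_j)\|,\tag{1}$$

where the maximum is over partitions of $\mathcal X$ into $k$ possibly empty parts $\pi_1,\dots,\pi_k$.

### 2.2. Sampling points and candidate centers

The next two lemmas are standard. The second uses the argument of (Inaba et al., 1994).

**Lemma 5** *Let $\mathcal Y$ consist of $N$ independent uniform draws from $\mathcal X$. Then $\mathbb E[\mathrm{Sim}_k(\mathcal Y)]\ge\mathrm{Sim}_k(\mathcal X)$, and*

$$\mathbb E\sup_{|\mathbf C|\le K}\big(\mathrm{Sim}_{\mathbf C}(\mathcal Y)-\mathrm{Sim}_{\mathbf C}(\mathcal X)\big)\le 2K/\sqrt N .$$

**Proof** For the first claim, evaluate the optimal centers of $\mathcal X$ on $\mathcal Y$. By symmetrization, the expected supremum is at most twice the Rademacher complexity of the functions $\max_{j\le K}\langle\cdot,\mathbf c_j\rangle$. The Rademacher complexity of a maximum of $K$ classes is at most the sum of their complexities (Mohri et al., 2018, Lemma 9.1). Each class $\{\langle\cdot,\mathbf c\rangle:\|\mathbf c\|=1\}$ has complexity $\frac1N\mathbb E\|\sum_{\mathbf x\in\mathcal Y}\pm\mathbf x\|\le1/\sqrt N$. ■

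**Lemma 6** *Let $1/\delta$ be an integer, and let $\mathcal D$ be the set of Fisher-means of all $\delta^{-2}$-tuples from $\mathcal Y$, with repetitions allowed. For every $T\subseteq\mathcal Y$, some $\mathbf c\in\mathcal D$ satisfies $\langle\mathbf s(T),\mathbf c\rangle\ge\|\mathbf s(T)\|-2\delta|T|$.*

**Proof** Assume $T\neq\emptyset$ and let $\boldsymbol\mu=\mathbf s(T)/|T|$. The average $\hat{\boldsymbol\mu}$ of $\delta^{-2}$ independent uniform elements of $T$ satisfies $\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\delta^2$. Choose a tuple with $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le\delta$, and let $\mathbf c$ be its Fisher-mean. Then $\langle\boldsymbol\mu,\mathbf c\rangle\ge\|\hat{\boldsymbol\mu}\|-\delta\ge\|\boldsymbol\mu\|-2\delta$. ■

### 2.3. Stick-breaking

Break a uniformly random fraction off a stick of length one, and repeat this forever on the remainder. The lengths of the pieces follow the Poisson–Dirichlet distribution with parameter 1 (Pitman, 2006). We call their *square roots* $w_1,w_2,\dots$ the *stick weights*. Thus $\sum_iw_i^2=1$ almost surely. We need one classical identity.

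**Lemma 7** *For measurable $f\ge0$, we have $\mathbb E\sum_if(w_i)=2\int_0^1f(w)\,dw/w$.*

**Proof** The negative logarithms of the successive remainders form a Poisson process of rate one. So the remainders consist of the initial length $1$ and points of intensity $dR/R$ on $(0,1)$. The piece broken from a remainder $R$ is uniform on $[0,R]$. Piece lengths therefore have intensity $1+\int_u^1R^{-2}\,dR=1/u$ at $u$. Now substitute $u=w^2$. ■

### 2.4. Label Cover

An instance is a bipartite graph $(U,V,E)$, regular on each side, with a map $\phi_{uv}:[Q]\to[Q]$ for each edge. Labelings $A:U\to[Q]$ and $B:V\to[Q]$ *satisfy* the edge $uv$ if $\phi_{uv}(A(u))=B(v)$.

**Theorem 8 (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity)** *For every $\zeta>0$ there is a $Q$ for which it is NP-hard to distinguish two cases. In the YES case, some labelings satisfy all edges. In the NO case, all labelings satisfy at most a $\zeta$ fraction of the edges.*

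## 3. Our results (SPKM-BLEND) – sampling centers *via* stick-breaking

Throughout this section,

$$\beta=K/k,\qquad\delta=1/\lceil8/\epsilon\rceil,\qquad h=\delta^{-12},\qquad k_0=2^h\delta^{-6}.$$

The algorithm works on a sample $\mathcal Y$ of $N$ points.

### 3.1. Computing a fractional clustering

**Definition 9** *A fractional $k$-clustering of $\mathcal Y$ gives a mass $y_T\ge0$ to each $T\subseteq\mathcal Y$, including the empty set, so that $\sum_Ty_T=k$ and $\sum_{T\ni\mathbf x}y_T=1$ for every $\mathbf x\in\mathcal Y$. Its value is $W=\sum_Ty_T\|\mathbf s(T)\|$.*

Note that $0\le W\le\sum_Ty_T|T|=N$.

**Lemma 10** *A fractional $k$-clustering with $W\ge N(\mathrm{Sim}_k(\mathcal Y)-3\delta)$ can be found in time $d\,N^{O(1/\delta^2)}$.*

**Proof** With $\mathcal D$ as in Lemma 6, consider the linear program

$$\max\sum_{\mathbf x\in\mathcal Y,\ \mathbf c\in\mathcal D}z_{\mathbf{xc}}\langle\mathbf x,\mathbf c\rangle\quad\text{subject to}\quad\sum_{\mathbf c}z_{\mathbf{xc}}=1,\quad0\le z_{\mathbf{xc}}\le o_{\mathbf c},\quad\sum_{\mathbf c}o_{\mathbf c}=k .$$

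By Equation 1 and Lemma 6, its optimum is at least $N(\mathrm{Sim}_k(\mathcal Y)-2\delta)$. We solve it with each objective coefficient rounded to the nearest multiple of $\delta$, which loses at most $\delta N$.

For $\theta\in[0,o_{\mathbf c})$, let $T_{\mathbf c,\theta}=\{\mathbf x:z_{\mathbf{xc}}>\theta\}$. Define $y_T$ as the length of $\{\theta:T_{\mathbf c,\theta}=T\}$, summed over $\mathbf c$. This is a fractional $k$-clustering supported on at most $(N+1)|\mathcal D|$ sets. Its value is at least $\sum_{\mathbf c}\int_0^{o_{\mathbf c}}\langle\mathbf s(T_{\mathbf c,\theta}),\mathbf c\rangle\,d\theta$, which equals the objective value of $z$. ■

### 3.2. Rounding by blending clusters

**Intuition:** Drawing $k$ clusters independently from $y$ misses each point with probability about $1/e$. To reach more points, we let clusters share a center. If their directions $\mathbf c_i$ are orthogonal, the center $\sum_iw_i\mathbf c_i$ gives cluster $i$ a fraction $w_i$ of its similarity. It spends only a fraction $w_i^2$ of its squared norm on that cluster.

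Suppose a point lies in a Poisson number of chosen clusters of weight above $w$, with mean $\Lambda(w)$. The best weight it receives has expectation $\int_0^1(1-e^{-\Lambda(w)})\,dw$. The number of centers used is $k\int_0^12w\Lambda(w)\,dw$. With $\beta k$ centers, the best choice is

$$\Lambda(w)=(\beta-\tfrac12)+\ln(1/w),$$

and its value is $\rho(\beta)$. The constant term calls for $(\beta-\frac12)k$ ordinary centers. By Lemma 7, $k/2$ centers with stick weights supply exactly the logarithmic term.

In general, the clusters in a blend may point in opposing directions and cancel. We prevent this by blending only clusters whose sums lie on the same side of $h$ random hyperplanes, as in the hashing of (Charikar, 2002).

---

**Algorithm 1: SPKM-BLEND.**

**Input:** Data set $\mathcal X$, integers $K\ge k$, accuracy $\epsilon$.
**Output:** A set $\mathbf C$ of at most $K$ centers.

**Preprocessing step:**

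1. If $k<k_0$, draw $k^2/\delta^2$ independent uniform points of $\mathcal X$. Find their optimal $k$ centers by trying all partitions, return these centers, and stop.
2. Let $\mathcal Y$ consist of $N=K^2/\delta^2$ independent uniform points of $\mathcal X$. Compute $y$ by Lemma 10.
3. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_h$. Put each set $T$, with its mass $y_T$, into the *bucket* $\sigma\in\{0,1\}^h$ that records for which $i$ we have $\langle\mathbf g_i,\mathbf s(T)\rangle\ge0$.
4. Add to every bucket a copy of the empty set with mass $\delta k2^{-h}$. Let $M_\sigma$ be the mass of bucket $\sigma$, and let $M=\sum_\sigma M_\sigma=(1+\delta)k$.

**Main algorithm:**

5. Set $\mathbf C\leftarrow\{\mathbf e,-\mathbf e\}$, $J\leftarrow\lfloor k/2\rfloor$ and $P\leftarrow K-J-2$.
6. *(Pure centers.)* Repeat $P$ times independently: draw a set $T$ from the union of the buckets, with probability proportional to its mass, and add $\mathrm{FM}(T)$ to $\mathbf C$.
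7. *(Blended centers.)* Repeat $J$ times independently:
   - Draw a bucket $\sigma$ with probability $M_\sigma/M$.
   - Draw stick weights, and let $w_1,\dots,w_\ell$ be those that are at least $\delta$.
   - Draw $T_1,\dots,T_\ell$ independently from bucket $\sigma$, with probability proportional to mass.
   - Give each $\mathbf x\in\mathcal Y$ the *priority* $p(\mathbf x)=\max\{w_i:\mathbf x\in T_i\}$, or $0$ if it lies in no $T_i$.
   - Add the normalization of $\mathbf b=\sum_{\mathbf x\in\mathcal Y}p(\mathbf x)\,\mathbf x$ to $\mathbf C$.

---

For the next three lemmas, fix $\mathcal Y$ and $y$, and assume $k\ge k_0$. We use two facts repeatedly. First, $\ell\le\delta^{-2}$. Second, conditional on the hyperplanes and the weights, each set drawn in line 6 or 7 equals a given nonempty $T$ with probability $y_T/M$. It therefore contains a given point with probability $1/M$, and the expected norm of its sum is $W/M$.

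The analysis has three steps. We first show that a blend is almost as long as the sum of a single cluster. We then show that a point of priority $w$ beats all other blends with probability at least $w$. Finally, we add up the contributions of all centers.

**Lemma 11** *Each blend satisfies $\mathbb E\|\mathbf b\|\ge(W-3\delta N)/M$, where the expectation includes the hyperplanes.*

**Proof** Write $\mathbf s_i=\mathbf s(T_i)$. If $\mathbf x$ lies in $m\ge1$ of the sets, its coefficients in $\mathbf b$ and in $\sum_iw_i\mathbf s_i$ differ by at most $m-1\le\binom m2$. Hence

$$\|\mathbf b\|\ge\Big\|\sum_iw_i\mathbf s_i\Big\|-\sum_{i<j}|T_i\cap T_j| .$$

Expanding the square gives $\sum_iw_i^2\|\mathbf s_i\|^2\le\|\sum_iw_i\mathbf s_i\|^2+\sum_{i\ne j}\langle\mathbf s_i,\mathbf s_j\rangle_-$. Since $\sum_iw_i^2\le1$, the Cauchy–Schwarz inequality gives $\sum_iw_i^2\|\mathbf s_i\|\le(\sum_iw_i^2\|\mathbf s_i\|^2)^{1/2}$. By subadditivity of the square root,

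$$\|\mathbf b\|\ \ge\ \sum_iw_i^2\|\mathbf s_i\|-\sum_{i<j}|T_i\cap T_j|-\sum_{i\ne j}\sqrt{\langle\mathbf s_i,\mathbf s_j\rangle_-}\ .\tag{2}$$

By Lemma 7, the first sum has expectation $(1-\delta^2)W/M\ge(W-\delta N)/M$. Each of the other two sums has at most $\delta^{-4}$ terms. It suffices to show that, conditional on the weights, each such term has expectation at most $\delta^5N/M$.

*Overlaps.* Let $y_\sigma(\mathbf x)$ be the mass of the sets in bucket $\sigma$ that contain $\mathbf x$, so that $\sum_\sigma y_\sigma(\mathbf x)=1$. Since $M_\sigma\ge\delta k2^{-h}\ge\delta^{-5}$, for any hyperplanes we have

$$\mathbb E|T_i\cap T_j|=\sum_{\mathbf x}\sum_\sigma\frac{M_\sigma}M\Big(\frac{y_\sigma(\mathbf x)}{M_\sigma}\Big)^2\le\frac{\delta^5N}M .$$

*Cancellation.* Suppose $\mathbf s(T)$ and $\mathbf s(T')$ are nonzero and their angle has cosine $-\xi<0$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. So $T$ and $T'$ share a bucket with probability

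$$\Big(\frac12-\frac{\arcsin\xi}\pi\Big)^h\le2^{-h}e^{-\xi h/2}\le\frac{2^{-h}}{\sqrt{\xi h}} .$$

When they share a bucket $\sigma$, the probability that $(T_i,T_j)=(T,T')$ is $y_Ty_{T'}/(MM_\sigma)\le2^hy_Ty_{T'}/(M\delta k)$. Therefore

$$\mathbb E\sqrt{\langle\mathbf s_i,\mathbf s_j\rangle_-}\ \le\ \frac1{M\delta k\sqrt h}\Big(\sum_Ty_T\sqrt{\|\mathbf s(T)\|}\Big)^2\le\frac{W}{M\delta\sqrt h}\le\frac{\delta^5N}M .$$

The middle step is Cauchy–Schwarz with $\sum_Ty_T=k$. ■

**Lemma 12** *Fix the hyperplanes, a point $\mathbf x\in\mathcal Y$ and $w\in[\delta,1]$. With probability at least $w$, the priority of $\mathbf x$ is smaller than $w$ in each of $J-1$ independent blends.*

**Proof** By Lemma 7, a blend has $2\ln(1/w)$ weights in $[w,1]$ in expectation. A union bound gives $\Pr[p(\mathbf x)\ge w]\le z$, where $z=2\ln(1/w)/M$. Since $k\ge k_0\ge2\ln(1/\delta)/\delta$, we have $z\le\delta/(1+\delta)$. Thus

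$$1-z\ge e^{-z/(1-z)}\ge e^{-(1+\delta)z}=w^{2/k}.$$

Raise this to the power $J-1\le k/2$. ■

**Lemma 13** *The output satisfies $N\,\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal Y)]\ge\rho(\beta)W-3\delta N$.*

**Proof** We assign each point to at most one center. A point that lies in a set drawn in line 6 goes to the center of the first such set. Any other point goes to a blend in which its priority is positive and strictly larger than in all other blends, if there is one.

Because $\pm\mathbf e\in\mathbf C$, every point has nonnegative similarity to $\mathbf C$. So a point assigned to $\mathbf c$ contributes at least $\langle\mathbf x,\mathbf c\rangle_+$, and an unassigned point contributes at least $0$.

Let $\lambda=(1-1/M)^P$ be the probability that a given point lies in no set drawn in line 6. Conditional on the $i$-th such set, each of its points is assigned to it with probability $(1-1/M)^{i-1}$. The expected contribution of the pure centers is therefore at least

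$$\sum_{i=1}^P\Big(1-\frac1M\Big)^{i-1}\frac WM=(1-\lambda)W .$$

Now condition on the hyperplanes and on one blend, with priorities $p$ and center $\mathbf c$. By Lemma 12 and independence, $\mathbf x$ is assigned to this blend with probability at least $\lambda p(\mathbf x)$. The conditional expected contribution of the blend is at least

$$\lambda\sum_{\mathbf x}p(\mathbf x)\langle\mathbf x,\mathbf c\rangle_+\ \ge\ \lambda\langle\mathbf b,\mathbf c\rangle=\lambda\|\mathbf b\| .$$

Using Lemma 11, together with $\frac12-\delta\le J/M\le\frac12$ and $W\le N$, we obtain

$$N\,\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal Y)]\ \ge\ (1-\lambda)W+\lambda\frac JM(W-3\delta N)\ \ge\ \Big(1-\frac\lambda2\Big)W-\frac52\delta N.\tag{3}$$

It remains to bound $\lambda$. Put $a=\beta-\frac12\ge\frac12$. Since $k\ge4/\delta$, we have $P\ge ak-2\ge(1-\delta)ak$, and so $P/M\ge(1-2\delta)a$. As $\delta\le1/8$,

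$$\lambda\le e^{-(1-2\delta)a}\le e^{-a}+2\delta a\,e^{-3a/4}\le e^{-a}+\delta .$$

Substituting this into Equation 3 proves the lemma. ■

**Putting it all together – Proof of Theorem 1:**

Suppose $k\ge k_0$. For every sample, Lemmas 10 and 13 give

$$\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal Y)\mid\mathcal Y]\ge\rho(\beta)\,\mathrm{Sim}_k(\mathcal Y)-6\delta .$$

Since $2K/\sqrt N=2\delta$, Lemma 5 yields $\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal X)]\ge\rho(\beta)\,\mathrm{Sim}_k(\mathcal X)-8\delta$, and $8\delta\le\epsilon$.

If $k<k_0$, the output is optimal on its sample. Lemma 5, with $k$ in place of $K$, then gives $\mathbb E[\mathrm{Sim}_{\mathbf C}(\mathcal X)]\ge\mathrm{Sim}_k(\mathcal X)-2\delta$. This suffices because $\mathrm{Sim}_k\ge0$.

**Complexity of the algorithm:** Only the sampling reads $\mathcal X$. Reservoir sampling (Vitter, 1985) collects a uniform subset of the required size in one pass and $O(nd)$ time, and independent draws can be simulated from that subset. The search in line 1 takes time $c(\epsilon)$ once the inner products of the sample are known. Stick-breaking stops when the remainder falls below $\delta^2$, after $O(\log(1/\delta))$ expected steps. There are $2^h\le k$ buckets. So lines 2–7 take expected time $d\,N^{O(1/\delta^2)}$. ■

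## 4. A matching hardness result

### 4.1. The reduction

Fix $\beta$ and $\gamma$. Choose $\eta\le\gamma/5$ with $1/\eta$ an integer, and put

$$q=\eta^{-2},\qquad R=\eta^{-4},\qquad\zeta=\eta^9 .$$

Take an instance from Theorem 8 with this $\zeta$. Let $r=(qQ)^2$ and $\tau=\eta/r$. Let $L\ge2\beta qr/(\eta\tau^4)$ be a constant integer with $\beta L$ integral, and set $k=|U|L$.

Coordinates are called *words*. The *shared words* are the triples $(u,a,i)\in U\times[Q]\times[L]$. Thus every vertex–label pair has $L$ copies. A random document is generated as follows.

1. Choose $v\in V$ uniformly, and choose independent uniform neighbors $u_1,\dots,u_q$ of $v$.
2. Choose a uniform map $z:[Q]\to[q]$, and independent uniform indices $i(j,a)\in[L]$ for $j\in[q]$ and $a\in[Q]$.
3. Include the word $(u_j,a,i(j,a))$ whenever $z(\phi_{u_jv}(a))=j$.

By regularity, each $u_j$ is uniform on $U$. The experiment has polynomially many equally likely outcomes. The dataset has the same number of documents for each outcome, chosen so that $n\ge2\beta kr/(\eta\tau^2)$.

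A document has at most $qQ\le r$ shared words. We pad it to exactly $r$ words with *private words*, which occur in no other document. Its vector is its indicator vector divided by $\sqrt r$.

**Lemma 14** *In the YES case, some set of $k$ words meets every document.*

**Proof** Let $A,B$ satisfy all edges, and take all words $(u,A(u),i)$. For a given document, let $j=z(B(v))$. Then $z(\phi_{u_jv}(A(u_j)))=j$, so the document contains a copy of $(u_j,A(u_j))$. ■

The next lemma is the soundness argument of (Feige, 1998), stated for all budgets at once.

**Lemma 15** *In the NO case, for every $\Lambda\ge0$, any set $H$ of $\Lambda k$ shared words meets at most a $1-e^{-\Lambda}+2\eta$ fraction of the documents.*

**Proof** We may assume $\Lambda\le1/\eta$, since otherwise the bound exceeds one. Let $f(u,a)$ be the fraction of the copies of $(u,a)$ that lie in $H$. The average of $\sum_af(u,a)$ over $u$ is $\Lambda$.

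Delete from $H$ all words of the vertices with $\sum_af(u,a)>R$. By Markov's inequality, this affects at most a $q\Lambda/R\le\eta$ fraction of the documents. From now on $H$ and $f$ refer to the reduced set. Put $f_{uv}(b)=\sum_{a:\,\phi_{uv}(a)=b}f(u,a)$.

We first claim that

$$\mathbb E\sum_bf_{u_1v}(b)f_{u_2v}(b)\le R^2\zeta=\eta.\tag{4}$$

To see this, label all vertices independently at random. A vertex $u$ takes each label $a$ with probability at least $f(u,a)/R$. A vertex $v$ picks a uniform neighbor $u'$ and takes each label $b$ with probability at least $f_{u'v}(b)/R$. The expected fraction of satisfied edges is at least the left side of Equation 4 divided by $R^2$. It is also at most $\zeta$, which proves the claim.

Condition on $v,u_1,\dots,u_q$. For $b\in[Q]$, consider the event that a word of $H$ is included through a pair $(j,a)$ with $\phi_{u_jv}(a)=b$. These events depend on disjoint random choices, so they are independent. Their probabilities satisfy

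$$m_b\le\frac1q\sum_{j=1}^q\min\big(1,f_{u_jv}(b)\big).$$

Averaging over the conditioning gives $\mathbb E\sum_bm_b\le\Lambda$. By Equation 4, it also gives $\mathbb E\sum_bm_b^2\le\Lambda/q+\eta\le2\eta$.

Since $0\le e^{-m}-(1-m)\le m^2/2$ on $[0,1]$, a random document misses $H$ with probability

$$\mathbb E\prod_b(1-m_b)\ \ge\ \mathbb E\,e^{-\sum_bm_b}-\frac12\mathbb E\sum_bm_b^2\ \ge\ e^{-\Lambda}-\eta ,$$

where the last step uses Jensen's inequality. Adding the $\eta$ lost in the deletion completes the proof. ■

The $L$ copies ensure that a center rarely has two large coordinates in the same document.

**Lemma 16** *Let $H_1,\dots,H_{\beta k}$ be sets of words, each of size at most $\tau^{-2}$. Call a document exceptional if, for some $j$, it contains a private word of $H_j$ or two shared words of $H_j$. At most an $\eta/r$ fraction of the documents are exceptional.*

**Proof** Private words account for a fraction at most $\beta k\tau^{-2}/n\le\eta/(2r)$.

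A copy of $(u,a)$ can enter a document only through the position $j=z(\phi_{uv}(a))$. So no document contains two copies of the same pair. Copies of different pairs $(u,a)$ and $(u',a')$ enter through different indices $i(\cdot,\cdot)$, which are independent. Two given shared words therefore occur together with probability at most

$$\Pr[u\in\{u_1,\dots,u_q\}]\cdot L^{-2}\le\frac{q}{|U|L^2}.$$

There are at most $\beta k\tau^{-4}$ pairs to consider. They account for a fraction at most $\beta q/(\tau^4L)\le\eta/(2r)$. ■

### 4.2. Putting it all together – Proofs of Theorems 2 and 4

Suppose each shared word $\omega$ has a score $w_\omega\in[0,1]$. Let $w(\mathbf x)$ be the largest score of a shared word in the document $\mathbf x$, or $0$ if it has none. Let $\Lambda(t)=|\{\omega:w_\omega>t\}|/k$. In the NO case, applying Lemma 15 at every level $t$ gives

$$\frac1n\sum_{\mathbf x}w(\mathbf x)\le1-\int_0^1e^{-\Lambda(t)}\,dt+2\eta.\tag{5}$$

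**Proof of Theorem 2** In the YES case, the coordinate vectors of the words in Lemma 14 give $\mathrm{Sim}_k\ge1/\sqrt r$.

In the NO case, let $\mathbf C=\{\mathbf c_1,\dots,\mathbf c_{\beta k}\}$ be any unit vectors. The sets $H_j=\{\omega:c_{j,\omega}\ge\tau\}$ have size at most $\tau^{-2}$. Use the scores $w_\omega=\max_j(c_{j,\omega})_+$. A non-exceptional document contains at most one word of each $H_j$, and that word is shared. So for every $j$,

$$\sqrt r\,\langle\mathbf x,\mathbf c_j\rangle=\sum_{\omega\in\mathbf x}c_{j,\omega}\le w(\mathbf x)+r\tau=w(\mathbf x)+\eta .$$

The centers have unit norm, and hence $\int_0^12t\Lambda(t)\,dt=\frac1k\sum_\omega w_\omega^2\le\beta$. Apply Jensen's inequality to the probability measure $2t\,dt$, and use $\int_0^12t\ln(2t)\,dt=\ln2-\frac12$. This gives

$$\int_0^1e^{-\Lambda(t)}\,dt=\int_0^1e^{-\Lambda(t)-\ln(2t)}\,2t\,dt\ \ge\ e^{-\beta-\ln2+1/2}=1-\rho(\beta).$$

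Exceptional documents have similarity at most one. Equation 5 and Lemma 16 now give $\sqrt r\,\mathrm{Sim}_{\mathbf C}(\mathcal X)\le\rho(\beta)+4\eta\le\rho(\beta)+\gamma$.

For the last assertion, suppose an algorithm achieves the constant $\rho(\beta)+3\gamma$ for some small $\gamma>0$. Run it with $\epsilon=\gamma/\sqrt r$. In the YES case, its expected similarity is at least $(\rho(\beta)+2\gamma)/\sqrt r$. Since similarity is at most one, it exceeds $(\rho(\beta)+\gamma)/\sqrt r$ with probability at least $\gamma/\sqrt r$, which is a constant. In the NO case it never does. Repetition then gives $\mathrm{NP}=\mathrm{RP}$. ■

**Proof of Theorem 4** Use the same reduction with $\beta=1$. Write a k-means center as $\mathbf m=\boldsymbol\mu/\sqrt r$. Then

$$r\,(1-\|\mathbf x-\mathbf m\|^2)=2\sum_{\omega\in\mathbf x}\mu_\omega-\|\boldsymbol\mu\|^2.\tag{6}$$

In the YES case, let $\boldsymbol\mu$ range over the coordinate vectors of the words in Lemma 14. This gives $\mathrm{Gain}_k\ge1/r$.

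In the NO case, we may take the optimal centers to be averages of documents. Each $\boldsymbol\mu_j$ is then nonnegative, and its coordinates sum to $r$. So $H_j=\{\omega:\mu_{j,\omega}\ge\tau\}$ has size at most $r/\tau\le\tau^{-2}$. Use the scores

$$w_\omega=\max_j\big(2\mu_{j,\omega}-\|\boldsymbol\mu_j\|^2\big)_+\in[0,1].$$

For a non-exceptional document, the right side of Equation 6 is at most $w(\mathbf x)+2\eta$.

Fix $j$, and suppose that $2\mu_{j,\omega}-\|\boldsymbol\mu_j\|^2$ is positive for exactly $m$ words. These $m$ values sum to at most $2\sqrt m\,\|\boldsymbol\mu_j\|-m\|\boldsymbol\mu_j\|^2\le1$. Hence $\int_0^1\Lambda(t)\,dt=\frac1k\sum_\omega w_\omega\le1$, and Jensen's inequality gives $\int_0^1e^{-\Lambda(t)}\,dt\ge1/e$. Equation 5 and Lemma 16 yield $r\,\mathrm{Gain}_k\le1-1/e+5\eta$. ■

## 5. Applications of the results

### 5.1. Text clustering

Bag-of-words and tf-idf vectors are nonnegative, so their clusters never cancel. Theorem 2 shows that this does not improve the optimal ratio. It does let a much simpler algorithm come close to that ratio.

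The *greedy algorithm* draws a sample $\mathcal Y$ of $N=k^2/\delta^2$ points, with $\delta$ as in Section 3, and forms the candidates $\mathcal D$ of Lemma 6. It starts with no centers. In each of $k$ steps, it adds the candidate that maximizes the resulting similarity on $\mathcal Y$.

**Proof of Theorem 3** Let $\pi_1,\dots,\pi_k$ be an optimal partition of $\mathcal Y$, and put $\Omega=\sum_j\|\mathbf s(\pi_j)\|>0$. Let $\psi_i(\mathbf x)$ be the similarity of $\mathbf x$ to its best center after $i$ steps, with $\psi_0=0$. Define the nondecreasing sequence

$$a_i=\frac1\Omega\sum_{\mathbf x\in\mathcal Y}\big(\psi_i(\mathbf x)+2\delta\big).$$

We show that $a_k\ge0.693$. We may assume $a_k<1$.

*One step.* For $m\in[k]$, let $T$ be the union of a uniformly random set of $m$ parts. By nonnegativity and Cauchy–Schwarz, $\|\mathbf s(T)\|$ is at least $1/\sqrt m$ times the sum of $\|\mathbf s(\pi_j)\|$ over these parts. By Lemma 6, step $i+1$ gains at least $\|\mathbf s(T)\|-\sum_{\mathbf x\in T}(\psi_i(\mathbf x)+2\delta)$ in total similarity. Averaging over $T$ gives

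$$a_{i+1}-a_i\ge\frac{\sqrt m-ma_i}k\qquad\text{for every }m\in[k].\tag{7}$$

The classical analysis uses only $m=1$. Taking $m=k$ and $i=0$ shows that $a_1\ge1/\sqrt k$.

*Choosing $m$.* Let $b_j=\sqrt{j+1}-\sqrt j$, which decreases from $b_0=1$ to $0$. For $m\in\{j,j+1\}$, a direct computation gives

$$b_j(\sqrt m-mb_j)=b_j^2\sqrt{j(j+1)} .$$

For $j\ge1$, the right side equals $1/\big(2+\sqrt{(j+1)/j}+\sqrt{j/(j+1)}\big)$. This increases with $j$, so it is at least $\kappa=\sqrt2\,b_1^2$. Note that $\kappa<1/4$.

The function $a(\sqrt m-ma)$ is concave in $a$. For $m\ge2$, it is therefore at least $\kappa$ on all of $[b_m,b_{m-1}]$. Define the continuous decreasing function

$$g(a)=\begin{cases}\kappa/a,&0<a\le b_1,\\1-a,&b_1\le a<1.\end{cases}$$

For $i\ge1$, choose $m$ with $b_m\le a_i<b_{m-1}$. Since $a_i\ge1/\sqrt k\ge b_k$, we have $m\le k$. Equation 7 then gives $a_{i+1}-a_i\ge g(a_i)/k$.

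*Summing the steps.* Let $G(a)=\int_0^adu/g(u)$. Because $g$ decreases, $G(a_{i+1})-G(a_i)\ge1/k$ for $i\ge1$. Also $g(u)\le1/(4u)$, so $G(a_1)\ge2a_1^2\ge1/k$. Thus $G(a_k)\ge1$.

For $a\ge b_1$ we have $G(a)=\frac1{2\sqrt2}+\ln\frac{1-b_1}{1-a}$. It follows that

$$a_k\ge1-(2-\sqrt2)\,e^{\frac1{2\sqrt2}-1}>0.693 .$$

So $\mathrm{Sim}_{\mathbf C}(\mathcal Y)\ge0.693\,\mathrm{Sim}_k(\mathcal Y)-2\delta$. Lemma 5 transfers this to $\mathcal X$ with a further loss of $2\delta$. After the pass, the algorithm takes time $O(kN|\mathcal D|d)$. ■

### 5.2. Recommendation systems

In a latent factor model, the predicted utility of a profile $\mathbf c$ to a user $\mathbf x$ is $\langle\mathbf x,\mathbf c\rangle$. Suppose we must design $k$ unit-norm profiles, and each user then takes the best one. Maximizing total utility is a segmentation problem in the sense of (Kleinberg et al., 2004).

The proof of Theorem 1 uses only $\|\mathbf x\|\le1$, so it applies to user vectors of different lengths. Together with Theorem 2, it determines the worst-case value of offering more profiles. Relative to the best $k$ profiles, and up to an additive $\epsilon$ per user, the optimal polynomial-time ratios are as follows.

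| Number of profiles | $k$ | $1.5k$ | $2k$ | $3k$ |
|---|---|---|---|---|
| Classical greedy bound $1-e^{-\beta}$ | 0.632 | 0.777 | 0.865 | 0.950 |
| Optimal ratio $\rho(\beta)$ | 0.697 | 0.816 | 0.888 | 0.959 |

## 6. Concluding Remarks

We determined the approximability of the Spherical k-means similarity for general $k$, up to an arbitrarily small additive error. One pass over the data suffices for the ratio $1-\frac1{2\sqrt e}$, and any improvement is NP-hard on short binary documents. The optimal algorithm gives half of its centers to blends of clusters. For the k-means gain, the ratio $1-1/e$ cannot be exceeded.

Two questions remain. The first is whether the optimal ratio can be reached in time $f(\epsilon)\,\mathrm{poly}(n,d,k)$, with an exponent independent of $\epsilon$. The second is to find the best ratio at each fixed value of the optimal similarity. Our results give its limit as that value tends to zero.

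## References

Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

David Arthur and Sergei Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, pages 1027–1035, 2007.

Pranjal Awasthi, Moses Charikar, Ravishankar Krishnaswamy, and Ali Kemal Sinop. The hardness of approximation of Euclidean k-means. In *SoCG*, 2015.

Olivier Bachem, Mario Lucic, S. Hamed Hassani, and Andreas Krause. Fast and provably good seedings for k-means. In *NIPS*, pages 55–63, 2016.

Jop Briët, Oded Regev, and Rishi Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017. arXiv:1412.4413.

Moses Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, pages 380–388, 2002.

Moses Charikar, Vincent Cohen-Addad, Ruiquan Gao, Fabrizio Grandoni, Euiwoong Lee, and Ernest van Wijland. A $(4+\epsilon)$-approximation for Euclidean k-means via non-monotone dual-fitting. 2026.

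Gérard Cornuéjols, Marshall L. Fisher, and George L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

Inderjit S. Dhillon and Dharmendra S. Modha. Concept decompositions for large sparse text data using clustering. *Machine Learning*, 42(1/2):143–175, 2001.

Yasunori Endo and Sadaaki Miyamoto. Spherical k-means++ clustering. In *MDAI*, pages 103–114, 2015.

Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

Uriel Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1):122–142, 2009.

Uriel Feige and Jan Vondrák. Approximation algorithms for allocation problems: Improving the factor of 1 − 1/e. In *FOCS*, pages 667–676, 2006.

Mary Inaba, Naoki Katoh, and Hiroshi Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, pages 332–339, 1994.

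Subhash Khot and Assaf Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. In *SODA*, 2010. arXiv:0906.4816.

Jon Kleinberg, Christos Papadimitriou, and Prabhakar Raghavan. Segmentation problems. *Journal of the ACM*, 51(2):263–280, 2004.

Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Jim Pitman. *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875. Springer, 2006.

Rameshwar Pratap, Anup Deshmukh, Pratheeksha Nair, and Tarun Dutt. A faster sampling algorithm for spherical k-means. In *ACML*, PMLR 95:343–358, 2018.

Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

Aravind Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

Poojan Shah, Shashwat Agrawal, and Ragesh Jaiswal. Fast k-means seeding under the manifold hypothesis. arXiv:2602.01104, 2026.

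Jeffrey S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.
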